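\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\def\R{\mathbb{R}}
\def\T{\mathsf{T}}
\def\one{\mathbf{1}}
\newcommand{\om}[1]{\omega_{(#1)}}

\title{Fast Approachability in Finite Games: \\ A Criterion and a Transfinite Hierarchy of Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the average payoff in a finite game with vector payoffs can be
driven to a given point at the fast rate $1/T$, and how narrowly a game can miss
this rate. The fast rate is attainable if and only if a lexicographic version of
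Blackwell's condition holds, or equivalently, finitely many mixed actions suffice
to satisfy the usual condition. The criterion is decidable and holds in every
dimension. It extends to all polyhedral targets if the guarantee is required on
every time window. When it fails, the loss can be extremely small. We give a game
with three-dimensional payoffs whose minimax rate is $\Theta(\alpha(T)/T)$, where
$\alpha$ is the inverse Ackermann function. More generally, for every function
$F_\beta$, $\beta<\varepsilon_0$, in the fast-growing hierarchy, some game misses
the fast rate by an unbounded factor of order at most $F_\beta^{-1}(T)$.
Conversely, every game that misses the fast rate loses at least one such factor.
As a consequence, a true lower bound for an explicit family of finite games is
unprovable in Peano arithmetic.
\end{abstract}

\tableofcontents

\section{Introduction}

Approachability is one of the basic tools of online learning. A learner and an
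adversary repeatedly play a game with vector payoffs, and the learner tries to
steer the average payoff toward a target. Regret minimization, calibration, and
moment matching can all be phrased this way. Blackwell \cite{blackwell} identified
the convex targets that can be approached, and showed that each can be approached
at the rate $1/\sqrt{T}$.

Some games permit the rate $1/T$, which means that the cumulative error stays
bounded forever. Perchet and Mannor \cite{perchet} called this \emph{fast}
approachability, and gave geometric conditions under which a target is approached
quickly or slowly. In the closely related setting of repeated games with
incomplete information, Sandomirskiy \cite{sandomirskiy} found a sufficient
condition for bounded error, and showed that \emph{nondegenerate} games which
violate it have error of order $\sqrt{T}$. These results leave two questions.
Exactly which games are fast? And if a game is not fast, how quickly must its
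cumulative error grow?

We answer both questions, in every dimension and with no nondegeneracy assumption,
when the target is a point. The answers carry over to affine subspaces, and to
arbitrary polyhedra when the error is measured on every time window. The first
answer is a small change to Blackwell's condition. The second is that there is a
gap above bounded error, and that its size is governed by the ordinal
$\varepsilon_0$.

The rest of this section sets up the problem, gives an example, and reviews
related work. Section \ref{sec:bounded} characterizes the fast games. Section
\ref{sec:unbounded} studies the growth of the error in the others. Section
\ref{sec:discussion} concludes, and the longer proofs are in the appendix.

\subsection{Fast approachability}

A \emph{finite game} in dimension $d$ consists of a nonempty polytope $X$, a
nonempty finite set $J$, and affine maps $g_j : X \to \R^d$, $j \in J$. The
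vertices of $X$ are the learner's pure actions, and $g_j(x)$ is the payoff of the
mixed action $x$ against the adversary's action $j$. In round $t$, the learner
chooses $x_t \in X$ as a function of $j_1,\dots,j_{t-1}$, and the adversary
chooses $j_t \in J$. As in \cite{abernethy}, the learner is charged the payoff of
the mixed action itself, with no sampling noise. Write
$S_t = \sum_{s=1}^t g_{j_s}(x_s)$.

We take the target to be the origin; any point or affine subspace reduces to this
case by translating and projecting the payoffs. The minimax cumulative error is
\begin{equation}
\label{eq:value}
V_T = \min_{\text{strategies}} \; \max_{j_1,\dots,j_T} \; \max_{t \leq T} \,
\|S_t\|_\infty.
\end{equation}
This is the value of a linear program with one copy of $X$ for each history, and
it is nondecreasing in $T$. All distances and diameters below refer to the
$\ell_\infty$ norm, and inequalities between vectors are coordinatewise.

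\begin{definition}
A game is \emph{fast} if there are a strategy and a constant $B$ such that
$\|S_t/t\|_\infty \leq B/t$ for all $t \geq 1$ and all sequences
$j_1,j_2,\dots$.
\end{definition}

Table \ref{tab:summary} lists our results.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Game & Cumulative error $V_T$ & Result \\
\midrule
Any game satisfying the lexicographic condition & $O(1)$ &
Proposition \ref{prop:criterion} \\
Any other game in dimension $d$ & $\Omega(F_{\gamma_d}^{-1}(T))$, where
$\gamma_d<\varepsilon_0$ & Proposition \ref{prop:gap} \\
The game $G_3$ & $\Theta(\alpha(T))$ & Proposition \ref{prop:ackermann} \\
The game $G_d$, $d \geq 3$ & unbounded, and $O(F_{\om{d-2}}^{-1}(T))$ &
Proposition \ref{prop:upper} \\
\bottomrule
\end{tabular}
\caption{\it Summary of results. The functions $F_\beta$ and the games $G_d$ are
defined in Section \ref{sec:unbounded}. The ordinal $\om{k}$ is a tower of $k$
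copies of $\omega$, and $\alpha = F_\omega^{-1}$ is the inverse Ackermann
function.}
\label{tab:summary}
\end{table}

\subsection{Comparison to Blackwell's condition}

By Blackwell's theorem, $V_T = o(T)$ if and only if
\begin{equation}
\label{eq:blackwell}
\text{for every $\theta \in \R^d$ there is $x \in X$ with
$\theta^\T g_j(x) \leq 0$ for all $j \in J$}.
\end{equation}
His strategy applies this condition with $\theta = S_{t-1}$. Each round can then
add a constant to $\|S_t\|_2^2$, which gives $V_T = O(\sqrt{T})$.

\subsubsection{An illustrative example}

Suppose the learner manages three queues. In each round it picks
$\delta_1,\delta_2 \in [0,1]$, and the adversary adds one of the vectors
\begin{equation}
\label{eq:three}
f_1 = (\delta_1,\,-1,\,-1), \qquad
f_2 = (-2\delta_1,\,\delta_2-\delta_1,\,-1), \qquad
f_3 = (-2\delta_2,\,0,\,1-\delta_2)
\end{equation}
to the queue lengths. A negative length is reset to zero. If $\delta_1>0$, then
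$f_1$ raises the first queue. If $\delta_1=0<\delta_2$, then $f_2$ raises the
second and leaves the first alone. If $\delta_1=\delta_2=0$, then $f_3$ raises the
third and leaves the other two alone. Thus the adversary can always increase the
state in lexicographic order, and we will see that this prevents the learner from
keeping the queues bounded. Yet the learner can keep all three of order
$\alpha(T)$ for $T$ rounds, and this is optimal.

\subsubsection{The broader picture}

Blackwell's condition asks the learner to stop progress in one direction at a
time. Bounded error requires more: if the progress in that direction is exactly
zero, the learner must also stop progress in a second direction, and so on. A
learner who cannot do so exactly may still do so approximately, by trading a small
loss in one coordinate for a much smaller loss in another. These trades can be
nested, and each added dimension supports a deeper kind of nesting. The main
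takeaway is the following.
\begin{quote}\it
Whether a finite game is fast can be decided from a single round, but the time
needed to exceed a given error in a game that is not fast need not have any
primitive recursive bound.
\end{quote}

\subsection{Related work}

\subsubsection{Historical roots}

Approachability \cite{blackwell} was applied early on to repeated games with
incomplete information \cite{aumann}, where the coordinates of the payoff
correspond to states of nature. Zamir \cite{zamir} showed that the error term in
such games can have order $1/\sqrt{T}$ or $(\log T)/T$, so rates between the two
extremes have long been known there. Our passage between strategies and invariant
sets is in the tradition of robust control \cite{blanchini}. The boundedness
result we use is the perceptron cycling theorem, proved by Block and Levin
\cite{block}; Gelfand et al.\ \cite{gelfand} used it to obtain a $1/T$ rate for
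herding.

Our quantitative tools come from logic. The connection between descending
sequences of ordinals and large homogeneous sets is due to Ketonen and Solovay
\cite{ketonen}. The proof of Proposition \ref{prop:gap} adapts the method of
indiscernibles of Paris and Harrington \cite{paris}. That limits of monotone
sequences lead to primitive recursive bounds, while limits superior lead to
Ackermannian ones, was shown by Kohlenbach \cite{kohlenbach}. The successive
coordinates of a lexicographic maximum behave similarly.

\subsubsection{Recent developments}

The closest works are \cite{perchet} and \cite{sandomirskiy}. Condition (d) of
Proposition \ref{prop:criterion} is the counterpart of Sandomirskiy's
\emph{piecewise property}, whose sufficiency he proved in his setting. Our
contribution in that proposition is necessity, along with the lexicographic test.
Lexicographic half-spaces also appear in multidimensional energy games
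\cite{jurdzinski, colcombet}. There the players have finitely many moves, whereas
the phenomena studied here depend on a continuum of mixed actions. Dann et al.\
\cite{dann} study optimal rates of individual approachability problems through the
coefficient of $\sqrt{T}$, which does not distinguish among the games we
construct. To our knowledge, neither an inverse Ackermann rate in a fixed finite
game nor a lower bound valid for all games that are not fast has appeared before.

Finally, Ben-David et al.\ \cite{bendavid} gave a learning problem over the
continuum whose learnability is independent of set theory. Our independence result
concerns a weaker theory, Peano arithmetic, and a statement that involves only
finite games with integer payoffs.

\section{Bounded error}
\label{sec:bounded}

\subsection{Invariant sets}

We first replace strategies with sets. Call a nonempty compact set
$K \subseteq \R^d$ \emph{$\epsilon$-invariant} if for every $p \in K$ there is
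$x \in X$ such that $\dist(p+g_j(x),K) \leq \epsilon$ for all $j \in J$.

\begin{proposition}
\label{prop:invariant}
For every finite game and every $T \geq 1$, the following holds.
\begin{enumerate}[label=(\alph*)]
\item If $K$ is $\epsilon$-invariant, then $V_T \leq \diam K + \epsilon T$.
\item There is a $(V_T/T)$-invariant set contained in $[-V_T,V_T]^d$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), start from any $p_0 \in K$. In round $t$, play the action associated with
$p_{t-1}$, and then choose $p_t \in K$ within $\epsilon$ of
$p_{t-1}+g_{j_t}(x_t)$. Summing gives
$\|S_t - (p_t-p_0)\|_\infty \leq \epsilon t$.

For (b), fix an optimal strategy and let $K_t$ be the finite set of values that
$S_t$ can take, so $K_0=\{0\}$. Define the Minkowski average
$K = \frac1T (K_0+\dots+K_{T-1})$. Let $p = \frac1T \sum_{t=0}^{T-1} p_t$ with
$p_t \in K_t$. Let $y_t$ be the action played after some history leading to $p_t$,
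and put $x = \frac1T \sum_{t=0}^{T-1} y_t$. As $g_j$ is affine,
\[
p+g_j(x) = \frac1T \sum_{t=0}^{T-1} \big(p_t + g_j(y_t)\big) \in
\frac1T (K_1+\dots+K_T).
\]
Replacing the last summand by $0 \in K_0$ gives a point of $K$ at distance at most
$V_T/T$.
\end{proof}

\subsection{The lexicographic condition}

Given an ordered orthonormal basis $v_1,\dots,v_d$, call $z \in \R^d$
\emph{lexicographically positive} if $z \neq 0$ and the first nonzero number among
$v_1^\T z,\dots,v_d^\T z$ is positive.

\begin{definition}
A game satisfies the \emph{lexicographic condition} if for every ordered
orthonormal basis there is $x \in X$ such that none of the vectors $g_j(x)$,
$j \in J$ is lexicographically positive.
\end{definition}

\begin{proposition}
\label{prop:criterion}
For a finite game, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The game is fast.
\item $\sup_T V_T < \infty$.
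\item The lexicographic condition holds.
\item Condition \eqref{eq:blackwell} holds with $X$ replaced by some finite set
$X_0 \subseteq X$.
\end{enumerate}
\end{proposition}

\begin{proof}
Clearly (a) implies (b).

Assume (b). The sets in Proposition \ref{prop:invariant}(b) are uniformly bounded,
so a subsequence converges in Hausdorff distance to a nonempty compact set $K$.
Since $X$ is compact and $V_T/T \to 0$, the set $K$ is $0$-invariant. Given a
basis, let $p$ be the lexicographically largest point of $K$. There is $x$ with
$p+g_j(x) \in K$ for all $j$, and so no $g_j(x)$ is lexicographically positive.
This proves (c).

Next suppose that (d) fails. The sets
$U_x = \bigcup_{j} \{\theta : \theta^\T g_j(x)>0\}$, $x \in X$ then have the
finite intersection property, so they all belong to one ultrafilter $\mathcal{U}$
on $\R^d$. Let
\[
P = \big\{ z \in \R^d : \{\theta : \theta^\T z>0\} \in \mathcal{U} \big\}.
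\]
This is a convex set that omits the origin. As $J$ is finite, every $x$ has some
$j$ with $g_j(x) \in P$. By separation, there is a unit vector $v_1$ with
$v_1^\T z \geq 0$ on $P$. Apply the same argument to $P \cap v_1^\perp$ inside
$v_1^\perp$ to get $v_2$, and continue, choosing arbitrarily once the set is
empty. In the resulting basis, every element of $P$ is lexicographically positive.
Thus (c) fails.

Finally, assume (d), and play $x_t \in X_0$ with $S_{t-1}^\T g_j(x_t) \leq 0$ for
all $j$. The perceptron cycling theorem \cite{block} states that for each finite
$A \subseteq \R^d$ there is $M<\infty$ such that every sequence
$w_t = w_{t-1}+a_t$, with $a_t \in A$ and $w_{t-1}^\T a_t \leq 0$, satisfies
$\|w_t\|_2 \leq \|w_0\|_2+M$. Taking $A = \{g_j(x) : j \in J,\, x \in X_0\}$ gives
(a).
\end{proof}

\begin{remark}
Condition (c) is a first-order sentence about the ordered field of real numbers.
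By Tarski's theorem, it is therefore decidable whether a game with rational data
is fast. The proof also shows that no new algorithm is needed: if any strategy is
fast, then so is Blackwell's, once it is restricted to a suitable finite set of
mixed actions.
\end{remark}

\subsection{Polyhedral targets}

For a nonempty polyhedron $C \subseteq \R^d$, define the minimax error over
windows,
\[
W_T = \min_{\text{strategies}} \; \max_{j_1,\dots,j_T} \;
\max_{0 \leq s<t \leq T} \, (t-s) \, \dist\bigg( \frac{S_t-S_s}{t-s},\, C \bigg).
\]
When $C=\{0\}$ we have $V_T \leq W_T \leq 2V_T$. The next result reduces the
general case to this one, by adding slack variables. Its proof is in Appendix
\ref{app:windows}.

\begin{corollary}
\label{cor:windows}
The sequence $W_T$ agrees, up to constant factors, with the sequence $V_T$ of
another finite game. It is bounded if and only if there is a finite
$X_0 \subseteq X$ such that every closed half-space containing $C$ contains
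$\{g_j(x) : j \in J\}$ for some $x \in X_0$.
\end{corollary}

\begin{remark}
\label{rem:prefix}
If only windows starting at time zero are counted, then for a general polyhedron
this condition is sufficient but not necessary. Let $C$ be the negative quadrant,
and let $g_1(\delta)=(\delta,-1)$ and $g_2(\delta)=(-2\delta,1-\delta)$ for
$\delta \in [0,1]$. The half-space with normal $(1,s)$, $s>0$, requires
$s/(2+s) \leq \delta \leq s$, so no finite $X_0$ exists. On the other hand, put
$p(n) = (-2^{2-n},-n)$ for $n \geq 1$. The action $\delta=2^{1-n}$ gives
$p(n)+g_1 = p(n+1)$ and $p(n)+g_2 \leq p(\max\{n-1,1\})$. By mixing these actions,
the learner keeps $p(1)+S_t$ below a convex combination of the points $p(n)$, and
hence $S_t \leq (2,1)$ for all $t$.
\end{remark}

\section{Unbounded error}
\label{sec:unbounded}

By Proposition \ref{prop:criterion}, $V_T \to \infty$ in every game that is not
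fast. We now ask how slow this divergence can be.

\subsection{The fast-growing hierarchy}
\label{sec:hierarchy}

Let $\om{1}=\omega$ and $\om{k+1}=\omega^{\om{k}}$, and let $\varepsilon_0$ be the
supremum of these ordinals. Every $0<\gamma<\varepsilon_0$ has a Cantor normal
form $\gamma = \omega^{\beta_1}+\dots+\omega^{\beta_r}$, with
$\gamma>\beta_1 \geq \dots \geq \beta_r$. For an integer $n \geq 1$, the ordinal
$\gamma[n]<\gamma$ is obtained by replacing the last term $\omega^\beta$ with
\begin{equation}
\label{eq:step}
\begin{cases}
\text{nothing} & \text{if $\beta=0$}, \\
\text{$n$ copies of $\omega^{\beta[n]}$} & \text{if $\beta$ is a successor}, \\
\text{one copy of $\omega^{\beta[n]}$} & \text{if $\beta$ is a limit}.
\end{cases}
\end{equation}
For instance, $(\beta+1)[n]=\beta$ and $\omega[n]=n$. The \emph{fast-growing
hierarchy} is given by
\[
F_0(n)=n+1, \qquad F_{\beta+1}(n)=F_\beta^{(n)}(n), \qquad
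F_\lambda(n)=F_{\lambda[n]}(n) \;\; \text{for limits $\lambda$},
\]
where the superscript denotes iteration. Thus $F_2(n)=n2^n$, $F_3$ grows like a
tower of exponentials, and $F_\omega(n)=F_n(n)$ is the Ackermann function. We
write $F_\beta^{-1}(T)=\min\{n \geq 1 : F_\beta(n) \geq T\}$ and
$\alpha = F_\omega^{-1}$.

We use the following known facts. Definitions of the hierarchy vary slightly
between sources, which does not affect the last two.
\begin{enumerate}[label=(F\arabic*)]
\item Each $F_\beta$ is increasing, and $F_\gamma$ eventually exceeds $F_\beta$
when $\beta<\gamma$. The Hardy functions, defined by $H_0(n)=n$,
$H_{\beta+1}(n)=H_\beta(n+1)$, and $H_\lambda(n)=H_{\lambda[n]}(n)$, are
increasing and satisfy $H_{\omega^\beta}=F_\beta$ \cite{ketonen, buchholz}.
\item For all positive integers $e,c$ there is $\beta<\varepsilon_0$ with the
following property. For all large $m$ and every $c$-coloring of the $e$-element
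subsets of $\{m,\dots,F_\beta(m)\}$, there is a nonempty subset $Y$ with
$|Y| \geq \min Y$ whose $e$-element subsets all have the same color
\cite{paris, ketonen}.
\item Every computable function that is provably total in Peano arithmetic is
eventually bounded by some $F_\beta$ with $\beta<\varepsilon_0$ \cite{buchholz}.
\end{enumerate}

\subsection{Games that are nearly fast}

Fix $d \geq 3$. In the game $G_d$, the adversary's actions are $k=1,\dots,d$. The
learner chooses $\delta_1,\dots,\delta_{d-1} \in [0,1]$ and slack vectors
$c_1,\dots,c_d \in [0,2]^d$. With the conventions $\delta_0=0$ and $\delta_d=1$,
and with $e_1,\dots,e_d$ the standard basis, the payoff is
\begin{equation}
\label{eq:game}
g_k(\delta,c) = f_k(\delta)+c_k, \quad \text{where} \quad
f_k(\delta) = -2\delta_{k-1} e_1 + (\delta_k-\delta_{k-1}) e_k - \sum_{i>k} e_i.
\end{equation}
The payoffs of pure actions have integer entries between $-2$ and $3$. For $d=3$
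the vectors $f_k$ are those in \eqref{eq:three}, and the slack plays the role of
resetting a negative queue.

\begin{proposition}
\label{prop:upper}
For each $d \geq 3$, the game $G_d$ is not fast, so $V_T \to \infty$. However, for
every integer $R \geq 10$,
\begin{equation}
\label{eq:upper}
V_T \leq 2R+1, \quad \text{for all $T \leq F_{\om{d-2}}(R)$}.
\end{equation}
\end{proposition}

The proof is in Appendix \ref{app:upper}. It builds an almost invariant set from a
long descending sequence of ordinals, with one point for each step. The first
coordinate of the point records the time. Each later coordinate records the
history of the computation one level higher in the tower of exponents.

\begin{remark}
Knowledge of the horizon is not needed. Running the strategies for
$R=10,20,40,\dots$ in succession, each for $F_{\om{d-2}}(R)$ rounds, gives a
single strategy with $\|S_T\|_\infty = O(F_{\om{d-2}}^{-1}(T))$ for all $T$.
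\end{remark}

In dimension three we have a matching lower bound. Its proof is in Appendix
\ref{app:ackermann}.

\begin{proposition}
\label{prop:ackermann}
In the game $G_3$, for all $T \geq 1$,
\[
\frac{\alpha(T)}{24} - 2 \leq V_T \leq 2\alpha(T)+21.
\]
\end{proposition}

\subsection{A lower bound for all games}

The next result shows that no finite game falls below the whole hierarchy. Its
proof, in Appendix \ref{app:gap}, is a quantitative form of the step from (b) to
(c) in Proposition \ref{prop:criterion}. The lexicographic maximum of a set is
unstable under small perturbations, so we use Ramsey theory to find a point that
behaves like a maximum at many scales simultaneously.

\begin{proposition}
\label{prop:gap}
For each $d$ there is an ordinal $\gamma_d<\varepsilon_0$ such that every finite
game in dimension $d$ is either fast or satisfies
$V_T = \Omega(F_{\gamma_d}^{-1}(T))$.
\end{proposition}

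Together, the upper and lower bounds identify the gap above the fast rate.

\begin{corollary}
\label{cor:gap}
Let $\phi$ be a positive function on the positive integers. The bound
$V_T=\Omega(\phi(T))$ holds in every finite game that is not fast if and only if
$\phi(T) = O(F_\beta^{-1}(T))$ for every $\beta<\varepsilon_0$.
\end{corollary}

\begin{proof}
Sufficiency is Proposition \ref{prop:gap}. For necessity, given $\beta$, choose
$d \geq 3$ with $\om{d-2}>\beta$, and apply Proposition \ref{prop:upper} and (F1).
\end{proof}

\subsection{Implications for provability}

Write $V_T(G_d)$ for the value \eqref{eq:value} in the game $G_d$. It is the value
of an explicit linear program with integer data, so $V_T(G_d)>B$ is a primitive
recursive relation among the integers $d,B,T$.

\begin{corollary}
\label{cor:peano}
The sentence ``for all integers $d \geq 3$ and $B \geq 0$, there is $T$ such that
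$V_T(G_d)>B$'' is true, but it is not provable in Peano arithmetic.
\end{corollary}

\begin{proof}
The sentence is true by Proposition \ref{prop:upper}. Let $T(d,B)$ be the least
such $T$. If the sentence were provable, then the computable function
$\tau(n)=\max_{3 \leq d \leq n+3} T(d,2n+1)$ would be provably total, and by (F3)
eventually bounded by some $F_\beta$ with $\beta<\varepsilon_0$. Choose $d \geq 3$
with $\om{d-2}>\beta$. By \eqref{eq:upper}, $\tau(n)>F_{\om{d-2}}(n)$ for all
large $n$, which contradicts (F1).
\end{proof}

\section{Discussion}
\label{sec:discussion}

We have characterized the finite games in which a point can be approached at the
rate $1/T$ (Section \ref{sec:bounded}), and determined which lower bounds hold for
all of the others (Section \ref{sec:unbounded}). By Corollary \ref{cor:windows},
both results extend to polyhedral targets when the error is measured on every
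window.

Some questions remain. We have not characterized the fast rate for a general
polyhedron when the error is measured only from time zero, and Remark
\ref{rem:prefix} shows that the answer is different there. We have not optimized
$\gamma_d$, so Corollary \ref{cor:gap} is sharp over all dimensions taken
together, but we do not claim sharpness in each fixed dimension. Lastly, our
results concern payoffs of mixed actions. Charging the learner for sampled actions
adds a martingale term to $S_t$, and calls for a separate analysis.

\appendix

\section{Proofs}

We use Hoffman's bound \cite{hoffman} twice. It states that if
$\{z : Bz \leq b\}$ is nonempty, then the distance from any $z$ to this set is at
most a constant, independent of $z$, times $\|(Bz-b)_+\|_\infty$.

\subsection{Proof of Corollary \ref{cor:windows}}
\label{app:windows}

Write $C=\{z : Bz \leq b\}$ with $b \in \R^m$, and let $f_j(x)=Bg_j(x)-b$. By
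Hoffman's bound, the error on a window agrees up to constant factors with the
positive part of the largest coordinate of $\sum f_{j_u}(x_u)$, summed over that
window. Let $M = \max_{j,x} \|f_j(x)\|_\infty$. Consider the game in which the
learner chooses $x \in X$ and $c_j \in [0,M]^m$ for each $j$, and the payoff is
$f_j(x)+c_j$. Denote its cumulative payoff by $\tilde S_t$.

If $\|\tilde S_t\|_\infty \leq v$ for all $t \leq T$, then each coordinate of each
window sum of $f$ is at most $2v$. Conversely, given a strategy in the original
game, choose $c_j = (-\tilde S_{t-1}-f_j(x_t))_+$ in round $t$. By induction
$\tilde S_{t-1} \geq 0$, so $c_j \in [0,M]^m$, and
\[
\tilde S_t = \big(\tilde S_{t-1}+f_{j_t}(x_t)\big)_+
= \max_{0 \leq s \leq t} \, \sum_{u=s+1}^t f_{j_u}(x_u),
\]
with the maximum taken coordinatewise. This proves the first claim.

By Proposition \ref{prop:criterion}, $W_T$ is bounded if and only if the new game
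satisfies condition (d). Since $c_j \geq 0$, that condition gives a finite $X_0$
such that
\begin{equation}
\label{eq:menu}
\text{for every $\theta \geq 0$ there is $x \in X_0$ with
$\theta^\T f_j(x) \leq 0$ for all $j$}.
\end{equation}
Conversely, assume \eqref{eq:menu} and let $\theta \in \R^m$. Take the action $x$
associated with $\theta_+$. Let the $i$th entry of every $c_j$ be $M$ if
$\theta_i<0$, and $0$ otherwise. Then $\theta^\T(f_j(x)+c_j) \leq 0$, so (d)
holds. Finally, \eqref{eq:menu} is equivalent to the stated condition on
half-spaces by Farkas' lemma.

\subsection{Proof of Proposition \ref{prop:upper}}
\label{app:upper}

Given an action, let $k$ be the least index with $\delta_k>0$; it exists because
$\delta_d=1$. Then $\delta_{k-1}=0$, so the first nonzero coordinate of
$f_k(\delta)$ is $\delta_k$. Adding $c_k \geq 0$ preserves lexicographic
positivity. Hence the lexicographic condition fails for the standard basis, and
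the first claim follows from Proposition \ref{prop:criterion}.

To prove \eqref{eq:upper}, fix $R \geq 10$. We first construct $d-1$ nested trees
on a long interval of integers, and then turn the integers into points.

\paragraph{Runs.}

Call a nonempty sequence of integers $R \leq t_1<\dots<t_m$ a \emph{$\gamma$-run}
if the ordinals $\gamma_1=\gamma$, $\gamma_{i+1}=\gamma_i[t_i]$ satisfy
$\gamma_i>0$ for all $i<m$. For an element $s$ of a run $\sigma$, write $\sigma|s$
for the initial segment ending at $s$, which is again a run. If $\gamma$ is the
finite ordinal $R$, then a $\gamma$-run has at most $R+1$ elements.

Let $\sigma=(t_1,\dots,t_m)$ be an $\omega^\gamma$-run. Store the terms of the
Cantor normal form of the current ordinal in a stack, with the last term on top,
and attach a stamp to each term. Initially the stack holds $\omega^\gamma$, with
stamp $R-1$. At time $t_i$, pop the top term, push the terms prescribed by
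\eqref{eq:step} with $n=t_i$, and stamp them $t_i$. The \emph{parent} of $t_i$ is
the stamp of the popped term. If there is nothing to pop, which can happen only
when $i=m$, the parent is $R-1$. Let $D\sigma$ consist of $t_m$, its parent, the
parent of its parent, and so on, omitting $R-1$ and listed in increasing order. We
record three properties.
\begin{enumerate}[label=(\roman*)]
\item $D\sigma$ is a $\gamma$-run. To see this, write $D\sigma=(s_1,\dots,s_r)$,
and assume $r \geq 2$, the case $r=1$ being trivial. Then $s_1$ pops the initial
term, and by induction $s_i$ pops a term with exponent
$\gamma[s_1]\cdots[s_{i-1}]$. For $i<r$ this exponent is positive, because $s_i$
pushes at least one term.
\item $D(\sigma|s)=(D\sigma)|s$ for $s \in D\sigma$, because the parent of an
element depends only on the preceding elements.
\item Each $s \geq R-1$ is the parent of at most $s$ elements of $\sigma$. Indeed,
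at most $s$ terms receive the stamp $s \geq R$, and only $t_1$ and $t_m$ can have
parent $R-1$.
\end{enumerate}

\paragraph{Nested trees.}

Let $\beta_d=R$, and $\beta_k=\omega^{\beta_{k+1}}$ for $2 \leq k<d$, so that
$\beta_2=\om{d-1}[R]$. Let $N$ be the integer for which
$\beta_2[R][R+1]\cdots[N-1]$ first equals zero. Then $(R,\dots,N)$ is a
$\beta_2$-run. By (F1), $H_\beta(n) \leq H_{\beta[n]}(n+1)$ for every $\beta>0$,
and iterating this gives
\begin{equation}
\label{eq:length}
N = H_0(N) \geq H_{\beta_2}(R) = H_{\om{d-1}}(R) = F_{\om{d-2}}(R).
\end{equation}
For $R \leq t \leq N$, define $A_2(t)=(R,\dots,t)$ and $A_{k+1}(t)=DA_k(t)$ for
$2 \leq k<d$. By (i), $A_k(t)$ is a $\beta_k$-run ending at $t$. In particular,
$|A_d(t)| \leq R+1$. Let $\pi_k(t)$ be the element preceding $t$ in $A_k(t)$, or
$R-1$ if there is none.

By (ii) and induction on $k$, we have $A_k(s)=A_k(t)|s$ for all $s \in A_k(t)$.
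Hence iterating $\pi_k$ from $t$ lists the elements of $A_k(t)$ and then reaches
$R-1$. Since $A_k(t)$ is a subsequence of $A_i(t)$ for $i<k$,
\begin{equation}
\label{eq:nested}
\text{$\pi_k(t)$ is obtained from $t$ by iterating $\pi_i$, whenever
$2 \leq i<k \leq d$}.
\end{equation}
Also, for $k<d$ and $u \in A_k(t)$, the number $\pi_{k+1}(u)$ is the parent of $u$
in the run $A_k(t)$. So by (iii),
\begin{equation}
\label{eq:children}
|\{u \in A_k(t) : \pi_{k+1}(u)=s\}| \leq s, \quad \text{for all $s \geq R-1$}.
\end{equation}

\paragraph{The points.}

Let $w(t)=2^{1-t}$ and $L=R+1$. For $1 \leq t<R$, define
$p(t)=(-2w(t),0,\dots,0,-t)$. For $R \leq t \leq N$, define recursively
\begin{align*}
p_1(t) &= -2w(t), \\
p_k(t) &= p_k(\pi_k(t)) - L\, w(\pi_{k+1}(t)), \quad 2 \leq k<d, \\
p_d(t) &= p_d(\pi_d(t)) - 1.
\end{align*}
For $2 \leq k<d$, the bound \eqref{eq:children} and $R \geq 10$ give
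\[
0 \leq -p_k(t) \leq L \sum_{s \geq R-1} s\,2^{1-s} = (R+1)R\,2^{3-R} \leq 1.
\]
For $t \geq R-1$ we have $-2R \leq p_d(t) \leq -(R-1)$, since
$|A_d(t)| \leq R+1$. Therefore all the points lie in $[-2R,0]^d$, and
\begin{equation}
\label{eq:range}
|p_i(s)-p_i(t)| \leq L, \quad \text{for all $i \geq 2$ and $s,t \geq R-1$}.
\end{equation}
Let $P$ be the convex hull of $p(1),\dots,p(N)$, and let $\epsilon=w(N)$. We claim
that for each $t$ there is $\delta$ such that, for every $k$,
\begin{equation}
\label{eq:dominated}
p(t)+f_k(\delta) \leq p'+\epsilon e_1, \quad \text{for some $p' \in P$}.
\end{equation}

First suppose $t<R$, and take $\delta_1=\dots=\delta_{d-1}=w(t)$. Then
$p(t)+f_1 \leq p(t+1)$, and $f_k \leq 0$ for $1<k<d$. Finally, $f_d \leq 0$ if
$t=1$, and $p(t)+f_d \leq p(t-1)$ if $t>1$.

Now suppose $t \geq R$, and take
\[
\delta_1=w(t)/L, \qquad \delta_k=w(\pi_{k+1}(t)), \quad 2 \leq k<d.
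\]
If $t<N$, then $f_1 \leq (p(t+1)-p(t))/L$, with equality in the first coordinate
and by \eqref{eq:range} in the others. If $t=N$, then $f_1 \leq \epsilon e_1$. For
$k \geq 2$, put $s=\pi_k(t)$, and let $\lambda=1/L$ if $k<d$ and $\lambda=1$ if
$k=d$. We check that $f_k \leq \lambda(p(s)-p(t))$, one coordinate at a time.
\begin{itemize}
\item Coordinate $1$. If $k=2$, then $s=t-1$ and the right-hand side is
$-2w(t)/L=-2\delta_1$. If $k \geq 3$, it is at least $-2w(s)=-2\delta_{k-1}$.
\item Coordinates $2 \leq i<k$. The left-hand side is zero, and
$p_i(s) \geq p_i(t)$ by \eqref{eq:nested}.
\item Coordinate $k$. The right-hand side equals
$\delta_k \geq \delta_k-\delta_{k-1}$.
\item Coordinates $i>k$. The right-hand side is at least $-1$, by
\eqref{eq:range}.
\end{itemize}
This proves \eqref{eq:dominated}. As each $f_k$ is affine, the same statement
holds with $p(t)$ replaced by any point of $P$.

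\paragraph{The invariant set.}

Let $K=\{q : -2R\one \leq q \leq p \text{ for some } p \in P\}$, where $\one$ is
the all-ones vector. Given $q \in K$, choose $p \in P$ above it and the
corresponding $\delta$. Set $c_k=(-2R\one-q-f_k(\delta))_+$, which lies in
$[0,2]^d$. Then $q'=q+f_k(\delta)+c_k$ satisfies
$-2R\one \leq q' \leq p'+\epsilon e_1$ for some $p' \in P$. The coordinatewise
minimum of $q'$ and $p'$ lies in $K$, within $\epsilon$ of $q'$. Thus $K$ is
$\epsilon$-invariant, with diameter at most $2R$. For $T \leq N$, Proposition
\ref{prop:invariant}(a) gives $V_T \leq 2R+N2^{1-N} \leq 2R+1$. With
\eqref{eq:length}, this proves \eqref{eq:upper}.

\subsection{Proof of Proposition \ref{prop:ackermann}}
\label{app:ackermann}

The upper bound is \eqref{eq:upper} with $R=\max\{10,\alpha(T)\}$. The lower bound
uses a nested pigeonhole argument. Note that $n6^n \leq F_2(F_2(n)) \leq F_3(n)$
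for $n \geq 2$.

\begin{lemma}
\label{lem:chain}
Let $R \geq 2$, and let $m$ be a nonincreasing function on the positive integers
with values in an interval of length $R$. For all integers $k \geq 1$ and
$n \geq R$, there are integers $n=n_1<\dots<n_k<F_{2k}(n)$ such that
\[
m(n_{i+1})-m(n_k) \leq 6^{-n_i}, \quad \text{for all $1 \leq i<k$}.
\]
\end{lemma}

\begin{proof}
The case $k=1$ is trivial. Assume the result for $k$. Let $M=n6^n$, $u_0=n+1$, and
$u_{i+1}=F_{2k}(u_i)$. Some $i<M$ has $m(u_i)-m(u_{i+1}) \leq R/M \leq 6^{-n}$.
Take a sequence of length $k$ starting at $u_i$, and prepend $n$. The new sequence
has the required property, and its last term is less than
\[
u_M \leq F_{2k}^{(M)}(M) = F_{2k+1}(M) \leq F_{2k+1}(F_{2k+1}(n)) \leq
F_{2k+2}(n). \qedhere
\]
\end{proof}

Let $R=\lceil 2V_T \rceil+2$ and $\epsilon=R/T$. By Proposition
\ref{prop:invariant}(b), there is an $\epsilon$-invariant set $K$ of diameter at
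most $R$. Translate it so that $\max_{q \in K} q_1=0$. Since the slack vectors are
nonnegative, every $p \in K$ has an action $\delta$ such that, for each $j$, some
$q \in K$ satisfies $q \geq p+f_j(\delta)-\epsilon\one$. Define
\[
m(n)=\max\{q_2 : q \in K,\; q_1 \geq -6^{-n}\}.
\]
Apply Lemma \ref{lem:chain} with $n=R$ and $k=6R+4$. Write $\rho_i=6^{-n_i}$, so
that $\rho_{i+1} \leq \rho_i/6$. Suppose, for a contradiction, that
$k\epsilon \leq \rho_k$.

Consider $p \in K$ with $p_1 \geq -\rho_i$ and $p_2 \geq m(n_k)-\rho_k$, where
$4 \leq i \leq k$, and let $\delta$ be its action. We use the three vectors in
\eqref{eq:three} in turn. The first gives $p_1+\delta_1-\epsilon \leq 0$, so
$\delta_1 \leq 2\rho_i$. The second gives a point $q \in K$ with
$q_1 \geq -6\rho_i \geq -\rho_{i-1}$, and therefore
\[
p_2+\delta_2-\delta_1-\epsilon \leq q_2 \leq m(n_{i-1}) \leq m(n_k)+\rho_{i-2}.
\]
Hence $\delta_2 \leq \rho_{i-2}+4\rho_i \leq 2\rho_{i-2}$. The third then gives a
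point $p' \in K$ with
\[
p'_1 \geq -6\rho_{i-2} \geq -\rho_{i-3}, \qquad
p'_2 \geq p_2-\epsilon, \qquad
p'_3 \geq p_3+1-3\rho_{i-2} \geq p_3+\tfrac12.
\]

Start from a point with $p_1 \geq -\rho_k$ and $p_2=m(n_k)$, and apply this step
for $i=k,k-3,\dots,4$. There are $2R+1$ steps. The second coordinate falls by at
most $k\epsilon \leq \rho_k$ in total, so each step is valid. The third coordinate
rises by more than $R$, which contradicts $\diam K \leq R$.

Thus $k\epsilon>\rho_k$, that is, $T<kR\,6^{n_k}$. The number $y=F_{2k}(2k)$ is at
least $kR$ and at least $n_k$, so
\[
T < y6^y \leq F_{2k}(y) \leq F_{2k+1}(2k+1) = F_\omega(12R+9).
\]
We conclude that $\alpha(T) \leq 12R+9 \leq 24V_T+45$.

\subsection{Proof of Proposition \ref{prop:gap}}
\label{app:gap}

Suppose the game is not fast. By Proposition \ref{prop:criterion},
$V_T \to \infty$ and the lexicographic condition fails for some basis. An
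orthogonal change of coordinates alters $V_T$ by a factor of at most $\sqrt{d}$,
so we may assume this is the standard basis. Write $g_{jk}(x)$ for the $k$th
coordinate of $g_j(x)$. We first show that the failure survives rounding.

\begin{lemma}
\label{lem:rounding}
There is $\kappa \in (0,1/4]$, depending only on the game, with the following
property. Let $x \in X$, $0<\zeta \leq 1$, and $0<\eta \leq \kappa\zeta$, and
suppose that no $|g_{jk}(x)|$ lies in $(\eta,\zeta)$. Then there are $j$ and $k$
such that $g_{jk}(x) \geq \zeta$ and $|g_{ji}(x)| \leq \eta$ for all $i<k$.
\end{lemma}

\begin{proof}
Let $I=\{(j,k) : |g_{jk}(x)| \leq \eta\}$. There are finitely many possibilities
for $I$. If the functions indexed by $I$ have no common zero in $X$, then by
compactness their largest absolute value is bounded away from zero on $X$. Since
$\eta \leq \kappa$, we exclude this case by taking $\kappa$ small. Hoffman's bound
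now gives a common zero $x' \in X$ with $|g_{jk}(x')-g_{jk}(x)| \leq C\eta$ for
all $j,k$, where $C$ depends only on the game. If $\kappa<1/C$, the entries
outside $I$ have the same signs at $x$ and $x'$. Some $g_j(x')$ is
lexicographically positive, and we take $k$ to be its first nonzero coordinate.
\end{proof}

Let $T$ be large, $R=\lceil 2V_T \rceil$, and $\epsilon=R/T$. By Proposition
\ref{prop:invariant}(b), there is an $\epsilon$-invariant set $K$ of diameter at
most $R$.

\paragraph{Approximate maxima.}

For positive integers $a_1>\dots>a_k$, with $k \leq d$, define recursively,
starting from $K(\emptyset)=K$,
\begin{align*}
M_k(a_1,\dots,a_{k-1}) &= \max\{q_k : q \in K(a_1,\dots,a_{k-1})\}, \\
K(a_1,\dots,a_k) &= \big\{q \in K(a_1,\dots,a_{k-1}) :
q_k \geq M_k(a_1,\dots,a_{k-1})-a_k^{-1/2} \big\}.
\end{align*}
These sets are nonempty and compact. We view $M_k$ as a function of a
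$(k-1)$-element set. Its values lie in an interval of length $R$.

\paragraph{Choosing the scales.}

Color each set of $2d$ positive integers $u_0<\dots<u_{2d-1}$ by recording which
of the following $d$ statements hold:
\begin{gather}
\label{eq:color1}
u_{2d-1} \geq 2u_0-1, \\
\label{eq:color2}
\big| M_k(\{u_1,\dots,u_{k-1}\})-M_k(\{u_k,\dots,u_{2k-2}\}) \big| \leq
u_0^{-1/2}, \quad k=2,\dots,d.
\end{gather}
Let $\beta$ be given by (F2) for $e=2d$ and $c=2^d$. It depends only on $d$, and
we may assume $\beta \geq 3$. Put $m=(6dR)^2$ and $N=F_\beta(m)$. We obtain
$Y \subseteq \{m,\dots,N\}$, with $|Y| \geq n := \min Y$, on which the coloring is
constant.

We claim that all $d$ statements hold on $Y$. It is enough to find one subset
satisfying each. For \eqref{eq:color1}, take a subset containing $n$ and
$\max Y \geq 2n-1$. For \eqref{eq:color2}, remove $n$ and the $2d$ largest
elements from $Y$. What is left contains at least $\lfloor (n-2d-1)/d \rfloor$
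successive disjoint blocks of size $k-1$. This number exceeds $R\sqrt{n}+1$,
because $\sqrt{n} \geq 6dR$. Hence the values of $M_k$ on two of the blocks differ
by at most $n^{-1/2}$. These two blocks, together with $n$ and some of the $2d$
largest elements, form the required subset.

Let $L=2d^2|J|+3d+1$. By \eqref{eq:color1}, the elements of $Y$ grow by a factor
of at least $3/2$ every $2d-1$ places. Since $|Y| \geq m$ and $R$ is large, we can
select $n_1<\dots<n_L$ in $Y$, all below its $2d$ largest elements, such that the
numbers $\rho_l=n_l^{-1/2}$ satisfy $\rho_{l+1} \leq \kappa\rho_l$. Let $A,A'$ be
$(k-1)$-element subsets of $\{n_{l+1},\dots,n_L\}$, with $A$ entirely below $A'$.
Then \eqref{eq:color2} gives
\begin{equation}
\label{eq:indiscernible}
|M_k(A)-M_k(A')| \leq \rho_l.
\end{equation}
This holds trivially for $k=1$ as well.

\paragraph{A stable point.}

Fix $p \in K(n_L,n_{L-1},\dots,n_{L-d+1})$. We claim that for all
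$1 \leq l \leq L-3d$, $1 \leq k \leq d$, and $q \in K$,
\begin{equation}
\label{eq:stable}
q_i \geq p_i-2\rho_{l+2d} \;\; \text{for all $i<k$}
\quad \implies \quad q_k \leq p_k+\rho_l/2.
\end{equation}
To see this, put $l_i=l+2(d-i)$ and $a_i=n_{l_i}$, for $i=1,\dots,d$. The integers
$a_1,\dots,a_{i-1}$ lie above $n_{l_i+1}$ and below $n_{L-d+1}$. By
\eqref{eq:indiscernible} and then the choice of $p$,
\begin{equation}
\label{eq:compare}
M_i(a_1,\dots,a_{i-1}) \leq M_i(n_L,\dots,n_{L-i+2})+\rho_{l_i+1}
\leq p_i+\rho_{L-i+1}+\rho_{l_i+1} \leq p_i+2\rho_{l_i+1}.
\end{equation}
Under the hypothesis of \eqref{eq:stable}, it follows that for each $i<k$,
\[
q_i \geq M_i(a_1,\dots,a_{i-1})-4\rho_{l_i+1} \geq
M_i(a_1,\dots,a_{i-1})-a_i^{-1/2}.
\]
Hence $q \in K(a_1,\dots,a_{k-1})$. By \eqref{eq:compare} with $i=k$, we get
$q_k \leq p_k+2\rho_{l_k+1} \leq p_k+\rho_l/2$, as claimed.

\paragraph{Conclusion.}

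Let $x$ be the action that $\epsilon$-invariance associates with $p$. The
intervals $(\rho_{l+2d},\rho_l)$, for $l=1+2dr$ and $r=0,1,\dots,d|J|$, are
disjoint, and each has $l \leq L-3d$. There are only $d|J|$ numbers $|g_{jk}(x)|$,
so one of the intervals contains none of them. For this $l$, Lemma
\ref{lem:rounding} gives $j$ and $k$ with $g_{jk}(x) \geq \rho_l$ and
$|g_{ji}(x)| \leq \rho_{l+2d}$ for all $i<k$. Choose $q \in K$ within $\epsilon$
of $p+g_j(x)$. If $\epsilon \leq \rho_L$, then $q$ satisfies the hypothesis of
\eqref{eq:stable}, while $q_k \geq p_k+\rho_l-\rho_L > p_k+\rho_l/2$, a
contradiction.

Therefore $R/T=\epsilon>\rho_L \geq N^{-1/2}$. For large $R$, this yields
\[
T < R\sqrt{N} \leq N^2 = F_\beta(36d^2R^2)^2 \leq F_\beta^{(3)}(R) \leq
F_{\beta+1}(R).
\]
Thus $\lceil 2V_T \rceil \geq F_{\beta+1}^{-1}(T)$ for all large $T$, and the
proposition holds with $\gamma_d=\beta+1$.

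\end{document}
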